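\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\Ical}{\mathcal{I}}

\begin{document}

\noindent{\sffamily\bfseries\Large A short proof of consistency for distribution-free independence tests based on sample space partitions}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsf{Abstract. \ Heller, Heller, Kaufman, Brill and Gorfine test independence by summing or maximizing Pearson or likelihood ratio scores over the $m\times m$ partitions of $N$ ranked observations. Their main theorem states that these tests are consistent when $m/\sqrt N\to0$. We give a short proof, over this whole range of $m$, for summation of either score and for maximization of the likelihood ratio score. It treats both of their families of partitions at once, uses no chi-square approximation, and needs no continuity of the density. For the remaining variant, maximization of Pearson's score, we show that the theorem is false as stated: for fixed $m$, that test is consistent if and only if $m\not\equiv1\pmod 3$.}

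\medskip

\noindent\textsf{Keywords: \ Contingency table; Hoeffding's test; Method of types; Permutation test; Statistical independence.}

\section{Introduction}

Given $N$ observations of a pair $(X,Y)$ of real random variables, one would like a test of independence that detects every form of dependence and whose critical values can be tabulated in advance. \citet{HHKBG} construct such tests by cutting the ranked sample into $m\times m$ cells, scoring the resulting contingency table, and aggregating over all the ways of cutting. Their Theorem 2.2 (we use the numbering of the arXiv version) asserts consistency for fixed $m$ and for $m=o(\sqrt N)$. That theorem is the subject of this paper.

\subsection{Review of consistency results for partition-based tests}

Let $F_{XY},F_X,F_Y$ be the joint and marginal distribution functions, and put $D=F_{XY}-F_XF_Y$. The classical tests of \citet{Hoeffding} and \citet{BKR} are associated with the functionals
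\begin{equation}\label{functionals}
\int D^2\,dF_{XY}\qquad\text{and}\qquad\iint D^2\,dF_X\,dF_Y .
\end{equation}
The second is positive for every dependent pair. Positivity of the first is due to Hoeffding for continuous densities and to \citet{Yanagimoto} for arbitrary densities; see \citet[Example 2.1]{DHS}. \citet{TO} recognized the average Pearson score of the $2\times2$ tables centered at the observations as a weighted Hoeffding statistic, proved it consistent, and proposed finer partitions.

The only proof we know for finer partitions is that of \citet{HHKBG}. It selects a small square on which the joint density stays above, or below, the product of the marginals. Partitions with vertices near two opposite corners of this square have large scores, and the proportion of such partitions is estimated in four cases, according to the family of partitions and to whether $m$ is bounded. Under the null hypothesis, the law of each score is replaced by a chi-square law. The argument is written for Pearson's score and $m\geq3$.

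For a single partition at each sample size, \citet{GG} analyze the likelihood ratio score by the method of types and Pinsker's inequality. We borrow both tools. Maxima of the empirical mutual information over grids are studied by \citet{Reshef}, with a correction by \citet{LJ} that covers grids with $O(N^a)$ cells, $a<1/2$. Here the number of cells may be any $o(N)$.

\subsection{Overview of this paper}

Our main observation is that a random vertex of a random partition is uniformly distributed, whatever the value of $m$. The average score is therefore bounded below in terms of one of the functionals \eqref{functionals}. This removes the small square, the counting of favorable partitions, and the division into cases. Under the null hypothesis we need only an expectation, which we bound from the exact law of a table with fixed margins.

Section~\ref{sec:stat} defines the tests and states the results, and Section~\ref{sec:disc} discusses them. Appendix~\ref{app:main} contains the whole of the short proof. Appendix~\ref{app:pearson}, on which that proof does not depend, corrects the statement about the maximum of Pearson's score.

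\section{The statistics and their consistency}\label{sec:stat}

Let $(x_1,y_1),(x_2,y_2),\ldots$ be independent draws from a joint density $h$ with marginal densities $f$ and $g$. The tests use the first $N$ draws, which almost surely have no ties.

\paragraph{Partitions and scores}
A partition consists of $m-1$ vertical and $m-1$ horizontal lines, where $m\geq2$. The family $\Pi$ of partitions is one of the following two.
\begin{itemize}
\item \emph{All derived partitions} (ADP). On each axis, choose any $m-1$ of the $N-1$ midpoints between consecutive observed values. All $n=N$ observations are counted. We call every crossing of two lines an \emph{anchor}.
\item \emph{Data derived partitions} (DDP). Choose any $m-1$ observations, the \emph{anchors}, and draw both lines through each. Only the other $n=N-m+1$ observations are counted.
\end{itemize}
A partition $\Ical$ gives an $m\times m$ table of counts $o_{ij}$ with margins $a_i,b_j$ and expected counts $e_{ij}=a_ib_j/n$. Its Pearson and likelihood ratio scores are
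\[
Q^\Ical=\sum_{i,j}\frac{(o_{ij}-e_{ij})^2}{e_{ij}},\qquad
L^\Ical=\sum_{i,j}o_{ij}\log\frac{o_{ij}}{e_{ij}},
\]
where $0\log0=0$ and cells with $e_{ij}=0$ are omitted.

\paragraph{The tests}
With $T^\Ical$ denoting either score, the statistics are
\[
S=\sum_{\Ical\in\Pi}T^\Ical,\qquad M=\max_{\Ical\in\Pi}T^\Ical .
\]
They depend only on the permutation that matches the $x$-ranks to the $y$-ranks, which is uniform under independence. Write $\Pr_0$ and $E_0$ for this null law. The $p$-value of a statistic $W$ with observed value $w$ is $\Pr_0(W\geq w)$, and the level $\alpha$ test rejects when it is at most $\alpha$. Consistency means that the power tends to one for every $\alpha\in(0,1)$.

\begin{theorem}\label{thm:main}
Suppose that $X$ and $Y$ have a joint density and are dependent. Let $m=m(N)\geq2$ satisfy $m/\sqrt N\to0$; in particular, $m$ may be fixed. For both ADP and DDP, the $p$-values of the following statistics tend to zero almost surely, so the tests are consistent:
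\begin{enumerate}
\item $S$, with Pearson's score or the likelihood ratio score;
\item $M$, with the likelihood ratio score.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proof. The hypothesis of \citet{HHKBG}, local dependence at a continuity point of the density, is a special case of ours.

\paragraph{Maximization of Pearson's score}
The original theorem also includes $M$ with Pearson's score, on the grounds that $M/N\to0$ under the null hypothesis. However, an observation that is alone in its row and its column contributes $n(1-1/n)^2\geq n-2$ to $Q^\Ical$. Such a cell can be formed in \emph{every} sample, once $m\geq3$ for ADP or $m\geq4$ for DDP. This is an extreme case of the known failure of the chi-square approximation for small expected counts \citep[see, e.g.,][]{BS}. It affects the conclusion as well as the proof.

\begin{theorem}\label{thm:pearson}
Fix $m\geq2$, and consider $M$ with Pearson's score, for ADP or DDP.
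\begin{enumerate}
\item If $m\not\equiv1\pmod3$, the test is consistent against every dependent pair with a joint density.
\item If $m\equiv1\pmod3$, then for every $\eta>0$ there is a smooth positive density $h\not\equiv1$ on $[0,1]^2$, with uniform marginals, against which the level $\alpha$ test has power at most $\alpha+\eta$ for all large $N$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:pearson} for the proof. The densities in item 2 satisfy the hypotheses of the original theorem, which therefore fails for this variant already at $m=4$.

\section{Discussion}\label{sec:disc}

Two families of partitions, two scores and two ways of aggregating give eight tests. Theorem~\ref{thm:main} proves the original assertion in full for six of them. For the other two the assertion is false, and Theorem~\ref{thm:pearson} determines the fixed values of $m$ for which it survives. We do not determine for which sequences $m\to\infty$ these two tests are consistent. The power tables of \citet{HHKBG} use the likelihood ratio score, so the counterexample does not bear on them.

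The proof also applies to their regularized statistic $\min_{2\leq m\leq m_{\max}}p_m$, where $p_m$ is the $p$-value of $S$ for partition size $m$. By a union bound, the $p$-value of this minimum is at most $m_{\max}p_2$, and Appendix~\ref{app:main} gives $p_2=O(1/N)$ almost surely. The regularized test is thus consistent for $m_{\max}=o(N)$, where their Theorem 2.6 asks for $m_{\max}=o(N^{1/3})$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The average $\bar S=S/|\Pi|$ gives the same test as $S$, and $\bar S\leq M$. By Markov's inequality, a nonnegative statistic $W$ with observed value $w$ has $p$-value at most $E_0W/w$. So it is enough to show that $\liminf\bar S/N>0$ almost surely under the alternative, and that $E_0\bar S$ (for item 1) and $E_0M$ (for item 2) are $o(N)$.

For a set $A$ of cells of $\Ical$, let $o_A$ and $e_A$ be its total observed and expected counts. Then
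\begin{equation}\label{pinsker}
2n\Big(\frac{o_A-e_A}{n}\Big)^2\leq L^\Ical\leq Q^\Ical .
\end{equation}
The first inequality is Pinsker's, $\sum p\log(p/q)\geq2\{p(A)-q(A)\}^2$, for the probability vectors $p=(o_{ij}/n)$ and $q=(e_{ij}/n)$ \citep[Section 11.6]{CT}. The second follows from $\log t\leq t-1$, since $Q^\Ical=\sum o_{ij}(o_{ij}/e_{ij}-1)$.

\subsection{The alternative hypothesis}\label{sub:alt}

Let $z=(x,y)$ be a crossing of two lines of $\Ical$, and let $A$ consist of the cells below and to the left of $z$. Then $o_A/n=\hat F_{XY}(x,y)$ and $e_A/n=\hat F_X(x)\hat F_Y(y)$, where the empirical distribution functions are those of the $n$ counted observations. These are within $m/N$ of the ones for the whole sample. By the Glivenko--Cantelli theorem, almost surely,
\begin{equation}\label{gc}
(o_A-e_A)/n=D(z)+o(1)\qquad\text{uniformly in $\Ical$ and $z$}.
\end{equation}
Hence \eqref{pinsker} gives $T^\Ical/N\geq2D(z)^2-o(1)$ for either score.

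Now choose $\Ical\in\Pi$ uniformly, and then choose $z$ uniformly among its anchors. By symmetry, $z$ is uniform on the $N$ observations for DDP, and on the $(N-1)^2$ pairs of midpoints for ADP. Almost surely its law converges weakly to $\mu=F_{XY}$ or $\mu=F_XF_Y$, respectively. Since $D$ is bounded and continuous, averaging gives
\[
\liminf_{N\to\infty}\bar S/N\geq2\int D^2\,d\mu .
\]

This integral is one of the functionals \eqref{functionals}, and we include a proof of their classical positivity. Suppose the integral is zero. Then $D=0$ almost everywhere on $H=\{h>0\}$, for either $\mu$, because $fg>0$ almost everywhere on $H$. An absolutely continuous function of one variable has derivative zero at almost all of its zeros, since only countably many zeros are isolated. We have
\[
D(x,y)=\int_{-\infty}^xG(s,y)\,ds,\qquad G(x,y)=\int_{-\infty}^y\{h(x,t)-f(x)g(t)\}\,dt .
\]
Applying the one-variable fact in $x$ and then in $y$, with Fubini's theorem, gives first $G=0$ and then $h=fg$ almost everywhere on $H$. Thus $\int_Hfg=1$, so $fg=0=h$ almost everywhere off $H$. Then $X$ and $Y$ are independent, a contradiction.

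\subsection{The null hypothesis}

Fix a partition. For DDP, this means fixing the indices of the anchors, and we condition on their ranks. In both families the margins are then fixed, and the $n$ counted $x$-ranks are matched uniformly at random to the $n$ counted $y$-ranks.

Each $o_{ij}$ is hypergeometric, with mean $e_{ij}$ and variance at most $e_{ij}$. Therefore $E_0L^\Ical\leq E_0Q^\Ical\leq m^2$, and $E_0\bar S\leq m^2=o(N)$. This proves item 1.

For item 2, comparison with an integral gives $0\leq\log k!-(k\log k-k)\leq\log(3N)$ for $0\leq k\leq N$. So a table with the given margins and with likelihood ratio score $L$ has probability
\[
\frac{\prod_ia_i!\,\prod_jb_j!}{n!\,\prod_{i,j}o_{ij}!}
\leq(3N)^{2m}\,\frac{\prod_ia_i^{a_i}\prod_jb_j^{b_j}}{n^n\prod_{i,j}o_{ij}^{o_{ij}}}
=(3N)^{2m}\exp(-L).
\]
There are at most $\binom{N+m^2}{m^2}\leq(3+3N/m^2)^{m^2}$ tables and at most $N^{2m}$ partitions. By Jensen's inequality,
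\[
E_0M\leq\log\sum_{\Ical\in\Pi}E_0\exp(L^\Ical)\leq2m\log(3N^2)+m^2\log\Big(3+\frac{3N}{m^2}\Big).
\]
This is $o(N)$ because $m^2/N\to0$, which proves item 2. \qed

\section{Proof of Theorem \ref{thm:pearson}}\label{app:pearson}

Here $m$ is fixed, $N$ is large, and $M=\max_\Ical Q^\Ical$. A partition is specified by $d$ choices: $d=2(m-1)$ lines for ADP, or $d=m-1$ anchors for DDP. Put $k=\lfloor d/3\rfloor$, and note that $d=3k$ exactly when $m\equiv1\pmod3$. Call an observation \emph{isolated} if it is alone in its row and its column, so that its cell scores at least $n-2$. We shall see that isolating an observation costs three choices, and that consistency depends on whether a choice is left over.

\subsection{A lower bound}

For DDP, repeat the following step $k$ times. Select the leftmost observation that is neither selected already nor an anchor, and make anchors of its immediate neighbors in the $x$-order and the $y$-order. None of these was selected earlier, or the present observation would be an anchor. In particular its left neighbor, if any, is an anchor already, so the step adds at most three anchors.

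For ADP, put $l=\lfloor(m-1)/3\rfloor$. Isolate the $l$ leftmost observations and then the $l$ lowest of the others. This takes at most $3l$ lines on each axis. We have $k=2l$ unless $m-1=3l+2$. In that case $k=2l+1$, and the two spare lines on each axis isolate any one further observation.

Completing the partition without disturbing the isolated observations, we obtain for every sample
\begin{equation}\label{lower}
M\geq k(n-2).
\end{equation}

Suppose now that $d>3k$ and that $X$ and $Y$ are dependent. Since $\int D^2dF_{XY}>0$, almost surely some observation $z$ has $D(z)\neq0$. For large $N$ it is not among the extreme observations selected above. For DDP, use a spare choice to make $z$ an anchor. For ADP, put spare lines just above and just to the right of $z$, taking $z$ as the further isolated observation if $m-1=3l+2$. Let $A$ be the cells below and to the left of this crossing, other than the $k$ isolating cells. As in \eqref{gc}, $(o_A-e_A)/n\to D(z)$. By the Cauchy--Schwarz inequality, the cells of $A$ score at least $(o_A-e_A)^2/n$ in total. Hence, almost surely,
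\begin{equation}\label{gain}
\liminf_{N\to\infty}M/N\geq k+D(z)^2>k .
\end{equation}

\subsection{An upper bound at and near independence}

Let $0<\delta<1/8$ and $I=[\frac12-\delta,\frac12+\delta]$. On the unit square take
\[
h(x,y)=1+\psi(x)\psi(y),
\]
where $\psi$ is smooth and supported in $I$, $\int\psi=0$, and $|\psi|\leq1/2$. The marginals are uniform and $|D|\leq\delta^2$. The choice $\psi=0$ gives the null hypothesis.

Given the order statistics, the rank permutation $\pi$ has probability proportional to $\prod_rh(x_{(r)},y_{(\pi(r))})$. Exchanging two values of $\pi$ changes this product by a factor of at most $(5/3)^2<3$. So, given $i$ values of $\pi$, any specified further value has probability at most $3/(N-i)$. It follows that for $j\leq N/2$,
\begin{equation}\label{spread}
\Pr(\text{$j$ given points of the rank grid $\{1,\ldots,N\}^2$ are all occupied})\leq(6/N)^j .
\end{equation}

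Fix $\epsilon\in(0,1)$, put $\gamma=\epsilon^4/40$, and assume $4\delta^2<\epsilon\gamma$. Call a row or column \emph{narrow} if its margin is at most $2/\epsilon^2$. A \emph{spike} is an occupied cell whose row and column are both narrow. We claim that, with probability tending to one, every cell of every partition is either a spike or scores at most $\epsilon^2n$. For a cell with count $j$ and margins $a,b$, this score bound reads
\begin{equation}\label{cell}
|j-ab/n|\leq\epsilon\sqrt{ab}.
\end{equation}

Applying \eqref{gc} at the four corners bounds the left side by $(4\delta^2+o(1))N$. This gives \eqref{cell} for all cells with $\sqrt{ab}\geq\gamma N$. If $\sqrt{ab}<\gamma N$, then $ab/n\leq\epsilon\sqrt{ab}$, so a failure of \eqref{cell} requires $j>\epsilon\sqrt{ab}$. Since $j\leq\min(a,b)$, we then have $j<\gamma N$ and $\max(a,b)<j/\epsilon^2$. Unless the cell is a spike, this forces $j\geq3$. Some square of the rank grid with side at most $j/\epsilon^2$ therefore contains $j$ occupied points, where $3\leq j<\gamma N$. By \eqref{spread}, this has probability at most
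\[
\sum_{3\leq j<\gamma N}N^2\binom{\lfloor j^2/\epsilon^4\rfloor}{j}\Big(\frac6N\Big)^j
\leq\sum_{3\leq j<\gamma N}N^2\Big(\frac{j}{2\gamma N}\Big)^j
\leq\frac1{\gamma^3N}\sum_{j\geq3}\frac{j^3}{2^j}\longrightarrow0,
\]
which proves the claim.

For large $N$, a spike scores at most $nj^2/(ab)\leq n\min(j/a,j/b)$. The spikes in any one row or column thus score at most $n$ together. Let $\nu(\Ical)$ be the largest number of spikes of which no two share a row or column. By K\H onig's theorem, $\nu(\Ical)$ rows and columns suffice to cover all the spikes. So, with probability tending to one,
\begin{equation}\label{upper}
Q^\Ical\leq\{\nu(\Ical)+m^2\epsilon^2\}\,n\qquad\text{for all }\Ical\in\Pi .
\end{equation}

Finally, let $1\leq t\leq m-1$. If $\nu(\Ical)\geq t$, then $t$ of the $m$ margins on each axis are narrow. As the margins sum to $n$, there are $O(N^{m-1-t})$ ways to place the lines on each axis of the rank grid. Given the lines, $t$ grid points from a bounded list must be occupied. For DDP, so must $m-1$ of the crossings. In both cases \eqref{spread} gives
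\begin{equation}\label{count}
\Pr\{\nu(\Ical)\geq t\text{ for some }\Ical\in\Pi\}=O(N^{d-3t}),
\end{equation}
with a constant depending only on $m$ and $\epsilon$.

\subsection{Consistency and inconsistency}

For item 1, take $\psi=0$ and $t=k+1\leq m-1$. Then $d-3t<0$, so \eqref{upper} and \eqref{count} show that $\Pr_0(M/N>k+m^2\epsilon^2)\to0$ for every $\epsilon\in(0,1)$. By \eqref{gain}, the $p$-value under the alternative tends to zero almost surely.

For item 2 we have $d=3k$. Take $\epsilon=1/(2m)$. By \eqref{lower} and \eqref{upper}, with probability tending to one every maximizing partition has $\nu(\Ical)\geq k$. Let $J$ be the range of ranks $[(\frac12-2\delta)N,(\frac12+2\delta)N]$. Repeat the count \eqref{count} with $t=k$, now requiring a vertical line in $J$. This line has $O(\delta N)$ positions. On each side of it there is a margin that is not narrow, and these two margins are determined by its position and the other $m-2$ margins. The vertical lines therefore have $O(\delta N^{m-1-k})$ placements, and
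\begin{equation}\label{avoid}
\Pr(\text{some maximizing partition has a vertical line in }J)\leq C\delta+o(1),
\end{equation}
where $C$ depends only on $m$.

Now fix $\psi\not\equiv0$. Draw a uniform sample from the unit square. For each observation in $I\times I$, redraw $x_i$ from the density $h(\cdot,y_i)/(2\delta)$ on $I$. The result is a sample from $h$. Only the $x$-ranks of observations with $x_i\in I$ can change, and with probability tending to one all of these ranks lie in $J$. On that event, the two samples have the same partitions with no vertical line in $J$, and each such partition gives the same table for both.

Applying \eqref{avoid} to each sample, we see that the two values of $M$ are equal with probability at least $1-2C\delta-o(1)$. The test rejects the uniform sample with probability at most $\alpha$, so its power against $h$ is at most $\alpha+2C\delta+o(1)$. Taking $\delta$ small enough that also $2C\delta<\eta$ completes the proof. \qed

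\end{document}
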